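# Holes in the Metric Space of Deep Learning Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that two networks disagree turns the classifiers of a deep learning (DL) architecture into a metric space. We ask what shape this space has. Suppose first that the hidden layers are fixed and produce $n$ nondegenerate features. We prove that the $K$-class classifiers obtained by varying the output layer form, up to homotopy, a wedge of spheres, with one sphere for each permutation of the labels that has no fixed point. A permutation with $j$ cycles contributes a sphere of dimension $n(K-j)+j-1$. The answer is independent of the depth, the activation and the data distribution, and it is unchanged by completion. We then let all layers vary. For analytic and piecewise linear activations, the completed space is compact and never contractible. For tanh networks with $m$ parameters and hidden widths at least three, its highest nonzero cohomology lies in a degree between $(m-2)/17$ and $m$.

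## I. Introduction

### A. Background and paper contributions

Wu, Huang, Li and Liu [1] measure the distance between two networks by the probability that their predicted labels differ. They show that the resulting quotient metric space is compact once a small open neighborhood of the networks with tied outputs is removed, and they leave its connectivity for future study. We ask a finer question: *does the space of classifiers have holes, and if so, how many and in which dimensions?*

The parameter ball has no holes. Neither does the space of all measurable classifiers, which can be contracted by sweeping a hyperplane across the input domain and writing the label 1 behind it. A toy example shows that a fixed architecture behaves differently. Take three affine scores on an interval with the uniform distribution. Each label wins on a subinterval, so a classifier is a word without repeated letters together with the lengths of its subintervals. Table I lists the resulting cells. The Euler characteristic is $3-6+6=3$, so the space is not contractible.

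**Table I.** Three-class affine classifiers on an interval.

| Labels from left to right | Number of words | Cell |
|---|---|---|
| 1, 2, 3 | 3 | point |
| 12, 21, 13, 31, 23, 32 | 6 | edge |
| 123, 132, 213, 231, 312, 321 | 6 | triangle |

Our contributions are the following.

1. For fixed nondegenerate hidden layers, we show that four spaces are homotopy equivalent: the tie-free output parameters, the classifiers, their completion, and a space of weighted point configurations (Theorem IV.1). No neighborhood of the ties is removed.
2. We determine this homotopy type for every number of features and classes. It is a wedge of about $K!/e$ spheres of explicit dimensions (Theorem IV.2).
3. When all layers vary, we prove that the completed space has a hole for every architecture with a tame activation. For tanh and leaky ReLU networks, under mild conditions on the architecture, the top dimension of a hole is comparable to the number of parameters (Theorems V.2 and V.3).
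4. We deduce an obstruction to the contraction-based training proposed in [1]. A continuous update rule on the whole space cannot both take uniformly small steps and converge uniformly to one classifier (Corollary V.4).

### B. Related works

The closest earlier work falls into three groups.

1. *Convex partitions.* León and Ziegler [2] study convex partitions of Euclidean space under the same metric. They obtain a sphere for two regions, and the cell structure of Table I on the line. The complex of words without repeated letters is a wedge of spheres counted by derangements [3], [4]. Thus the cases $K=2$ and $n=1$ of Theorem IV.2 are essentially known for affine classifiers. Optimal transport produces partitions with prescribed masses from point configurations [5], an idea used topologically in [6], [7]. Bourne et al. [8] describe the limits and the centroids of these partitions for fixed positive masses. We use both constructions, but must let classes appear and disappear.
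2. *Configuration spaces.* Derangements count the homology classes of Euclidean configuration spaces that do not come from fewer points [9], [10]. These counts are the algebraic counterpart of our formula. Our proof works directly with spaces and does not use them.
3. *Topology in learning.* Most studies concern the data or the decision regions of a single network [11], [12], or the set of real-valued functions of an architecture [13]. The topological invariants of binary hypothesis classes in [14], [15] exploit label exchange, as we do in Section V. They are defined on complexes of labeled samples, whereas the points of our space are classifiers.

To our knowledge, the homotopy type was not known even for affine classifiers with $K\ge3$ and $n\ge2$, and the cohomology of the classifier space of a deep architecture has not been studied.

Section II fixes the network model and Section III introduces the configuration model. Section IV computes the homotopy type, Section V lets all layers vary, and Section VI concludes. The longer proofs are in the appendices.

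### C. Notation list

We write $[K]=\{1,\dots,K\}$. A *derangement* is a permutation with no fixed point. The set of derangements of $[K]$ is $\mathcal D_K$, and $\operatorname{cyc}(\pi)$ is the number of cycles of $\pi$. The symbols $\simeq$, $\vee$ and $\wedge$ denote homotopy equivalence (or homotopy of maps), wedge sum and smash product. The $q$-sphere is $\mathbb S^q$, and $\check H^*$ is Čech cohomology.

## II. Network model

We use the fully connected model of [1], with input dimension $n_0$, hidden widths $n_1,\dots,n_L$, and $K\ge2$ classes. The activation $\sigma$ is continuous and strictly increasing. Put $n=n_L$, and let $m$ be the total number of weights and biases.

**Assumption 1.** The input domain $\Omega\subset\mathbb R^{n_0}$ is a closed ball, and the data distribution $\mu$ on $\Omega$ is absolutely continuous. The parameter set is $\mathcal W=\{w\in\mathbb R^m:\|w\|_2\le M\}$ for some $M>0$.

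Write $w=(\theta,v)$. The hidden parameters $\theta$ define a continuous feature map $\phi_\theta:\Omega\to\mathbb R^n$, which is the identity if $L=0$. The output parameters $v=(a_k,b_k)_{k\in[K]}$ define the scores
$$s_k(x)=\langle a_k,\phi_\theta(x)\rangle+b_k .$$
We call $a_k$ the *slope* of label $k$. An output activation preserves the order of the scores, so we omit it.

Label $k$ *wins* at $x$ if $s_k(x)>s_j(x)$ for all $j\ne k$. A network is *tie-free* if some label wins at $\mu$-almost every $x$. The remaining networks form the null set $\mathcal W_0$ of [1].

The measurable maps $c:\Omega\to[K]$, taken modulo $\mu$-null sets, form a complete metric space under
$$d(c,c')=\mu\{x:c(x)\ne c'(x)\}.$$
The projection $\Pi$ sends a tie-free network to its winning label. It is continuous by dominated convergence. We study
$$\mathcal X=\Pi(\mathcal W\setminus\mathcal W_0)$$
and its completion, which is the closure $\overline{\mathcal X}$. The space $\mathcal X$ is the union of all the pruned quotient spaces of [1].

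For $\|\theta\|_2<M$, let $\mathcal V_\theta\subset\mathbb R^{K(n+1)}$ be the set of all $v$ for which $(\theta,v)$ is tie-free, and put $\mathcal X_\theta=\Pi(\mathcal V_\theta)$. Positive rescaling of $v$ does not change the classifier, so $\mathcal X_\theta\subset\mathcal X$. We call such a $\theta$ *nondegenerate* if
$$\mu\{x:\langle a,\phi_\theta(x)\rangle+b=0\}=0\qquad\text{for all }(a,b)\ne0. \tag{1}$$

**Property 1.** Condition (1) holds if $L=0$. It holds for almost every $\theta$ in each of the following cases:

(a) $\sigma$ is real analytic and is not a polynomial;

(b) $\sigma(t)=\max(t,\alpha t)$ with $0<\alpha\le1$, and $n\le n_l$ for all $0\le l\le L$.

*Proof.* See Appendix A. ∎

## III. Configuration model

In this section and the next, $\theta$ is fixed and nondegenerate, and $\phi=\phi_\theta$. The proofs use only the continuity of $\phi$ and condition (1).

### A. Formulation

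A *weighted configuration* $(p,y)$ consists of a probability vector $p$ on $[K]$ and pairwise distinct points $y_k\in\mathbb R^n$, one for each $k$ with $p_k>0$. Let $Y_K$ be the set of weighted configurations, metrized by the Euclidean embedding
$$(p,y)\longmapsto\Big(p_k,\ \frac{p_ky_k}{1+\|y_k\|_2}\Big)_{k\in[K]},$$
where the $k$th entry is zero if $p_k=0$. A map into $Y_K$ is continuous exactly when $p$ is continuous and each $y_k$ is continuous where $p_k>0$. In topological language, $Y_K$ is the $K$-fold pairwise deleted join of $\mathbb R^n$.

For a classifier $c$, let $p_k(c)=\mu\{c=k\}$ be the *mass* of label $k$. Two labels that both win somewhere have different slopes, since otherwise their score difference would be constant. Hence
$$G:\mathcal V_\theta\to Y_K,\qquad G(v)=\big(p(\Pi v),(a_k)\big),$$
is well defined and continuous.

### B. Properties of the model

The next property extends the transport theorem of [5] continuously to vanishing masses.

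**Property 2.** There is a unique map $T:Y_K\to\mathcal X_\theta$ with $T\circ G=\Pi$, and it is continuous. The classifier $T(p,y)$ has masses $p$ and is realized with slope $y_k$ for each label of positive mass.

*Proof.* See Appendix B. ∎

Centroids give a map in the other direction. Call a classifier $c$ *separable* if, for any two labels $i\ne j$ of positive mass, there is a nonzero affine function $\ell$ on $\mathbb R^n$ such that, almost everywhere,
$$\ell\circ\phi\ge0\ \text{ on }\{c=i\},\qquad \ell\circ\phi\le0\ \text{ on }\{c=j\}.$$
For such $c$, define
$$R(c)=\big(p(c),z(c)\big),\qquad z_k(c)=\frac1{p_k(c)}\int_{\{c=k\}}\phi\,d\mu .$$

**Property 3.** The separable classifiers form a closed set containing $\mathcal X_\theta$. The map $R$ is continuous from this set to $Y_K$, and $R\circ T\simeq\mathrm{id}_{Y_K}$.

*Proof.* Score differences show that every member of $\mathcal X_\theta$ is separable. Given a convergent sequence of separable classifiers, normalize the separating functions. Pass to a subsequence along which these functions converge and the classifiers converge almost everywhere. The inequalities pass to the limit, which proves closedness.

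By (1), the separating inequalities are strict almost everywhere. Integration gives $\ell(z_i)>0>\ell(z_j)$, so the centroids are distinct. Each centroid is continuous where its mass is positive, because $\phi$ is bounded.

For $c=T(p,y)$, take $\ell$ to be the score difference. This gives
$$\langle y_i-y_j,\ z_i-z_j\rangle>0 .$$
The points $(1-t)y_k+tz_k$ are therefore pairwise distinct for $0\le t\le1$, and they define the homotopy. ∎

## IV. Homotopy type

### A. The space of output-layer classifiers

A classifier does not determine its slopes, and $\mathcal X_\theta$ need not be closed. For example, the scores $x_1,\ \epsilon x_2,\ -\epsilon x_2$ on the unit disk converge as classifiers, when $\epsilon\downarrow0$, to a T-shaped partition that no affine scores realize (cf. [8]). Nevertheless, approximate parameters can be chosen continuously on the whole completion.

**Theorem IV.1.** There is a continuous map $\Psi:\overline{\mathcal X}_\theta\times(0,1]\to\mathcal V_\theta$ such that
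$$d\big(\Pi\Psi(c,\epsilon),c\big)\le\epsilon. \tag{2}$$
Moreover, the maps
$$\Pi:\mathcal V_\theta\to\mathcal X_\theta,\qquad \mathcal X_\theta\hookrightarrow\overline{\mathcal X}_\theta,\qquad T:Y_K\to\mathcal X_\theta$$
are homotopy equivalences.

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem IV.2.** For every nondegenerate $\theta$, each of $\mathcal V_\theta$, $\mathcal X_\theta$ and $\overline{\mathcal X}_\theta$ is homotopy equivalent to
$$\bigvee_{\pi\in\mathcal D_K}\mathbb S^{\nu(\pi)},\qquad \nu(\pi)=n\big(K-\operatorname{cyc}(\pi)\big)+\operatorname{cyc}(\pi)-1. \tag{3}$$

*Proof.* See Appendix D. ∎

The proof lifts Euler's recurrence $|\mathcal D_K|=(K-1)(|\mathcal D_{K-1}|+|\mathcal D_{K-2}|)$ to a decomposition of $Y_K$.

A derangement has between $1$ and $\lfloor K/2\rfloor$ cycles. The largest spheres in (3) therefore have dimension $n(K-1)$, and the smallest have dimension
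$$q_0=n\lceil K/2\rceil+\lfloor K/2\rfloor-1\ \ge\ \tfrac12K(n+1)-1. \tag{4}$$
Thus $\mathcal X_\theta$ is $(q_0-1)$-connected and is not $q_0$-connected. Its homotopy type determines both $K$ and $n$, and depends on nothing else.

### B. Example

For $L=0$ we have $\mathcal X=\mathcal X_\theta$, so Theorem IV.2 describes the entire space. The six-parameter binary network used as the running example in [1] gives $\mathbb S^2$. The example of Table I gives $\mathbb S^2\vee\mathbb S^2$. Table II lists the first cases for general $n$.

**Table II.** The spheres in (3).

| $K$ | Spheres |
|---|---|
| 2 | one of dimension $n$ |
| 3 | two of dimension $2n$ |
| 4 | three of dimension $2n+1$, six of dimension $3n$ |
| 5 | twenty of dimension $3n+1$, twenty-four of dimension $4n$ |

A ten-class output layer on 512 nondegenerate features gives 1,334,961 spheres, with dimensions between 2564 and 4608.

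## V. Results for fully trained networks

We now let the hidden parameters vary as well.

### A. Survival of the holes

Enlarging $\mathcal X_\theta$ to $\mathcal X$ could fill the holes in (3). For the following family of nonlinear networks, it fills none of them.

**Theorem V.1.** Let $n_0=L=1$ and $\sigma=\exp$. Suppose that the input weights $\lambda_1,\dots,\lambda_n$ in $\theta$ are distinct and nonzero. Then the inclusions of $\mathcal X_\theta$ into $\mathcal X$ and $\overline{\mathcal X}$ have left homotopy inverses. In particular, the homology of (3) is a direct summand of the homology of both spaces.

*Proof.* By Rolle's theorem, a nonzero real exponential sum with $j+1$ terms has at most $j$ real zeros, counted with multiplicity. Hence $\theta$ is nondegenerate.

A nonzero score difference of any network in $\mathcal W$ changes sign at $j\le n$ points. Some nonzero combination of $1,e^{\lambda_1x},\dots,e^{\lambda_jx}$ vanishes at these points. By the zero bound, it changes sign at each of them and has no other zero. Every classifier in $\mathcal X$ is therefore separable with respect to the fixed features $\phi_\theta$.

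By Property 3, $T\circ R$ is defined on $\overline{\mathcal X}$. Since $T$ is a homotopy equivalence and $R\circ T\simeq\mathrm{id}$, the restriction of $T\circ R$ to $\mathcal X_\theta$ is homotopic to the identity. ∎

### B. The dimension of the top hole

Call $\sigma$ *tame* if its restriction to each compact interval is definable in an o-minimal expansion of the real field. All real analytic activations are tame, as are all piecewise linear activations with finitely many pieces. Fix a prime $r$ dividing $K$, and put
$$h=\sup\{i:\check H^i(\overline{\mathcal X};\mathbb F_r)\ne0\}.$$

**Theorem V.2.** For every architecture with a tame activation, $\overline{\mathcal X}$ is compact and
$$K-1\le h\le m .$$
In particular, $\overline{\mathcal X}$ is not contractible. If some $\theta$ is nondegenerate, then $h\ge q_0$.

*Proof.* See Appendix E. ∎

For two standard activations, the upper bound has the correct order.

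**Theorem V.3.** The following bounds hold for every $M>0$.

(a) If $\sigma=\tanh$, $L\ge1$, and all hidden widths are at least 3, then
$$\frac{m-2}{17}\le h\le m .$$

(b) If $\sigma(t)=\max(t,\alpha t)$ with $0<\alpha<1$, $L\ge2$, and all hidden layers have the same width $N\ge\max(16,n_0,K)$, then $c_0m\le h\le m$ for an absolute constant $c_0>0$.

*Proof.* See Appendix F. ∎

The contribution of the hidden layers in (a) comes from limits of classifiers at networks whose outputs are all tied. These are among the networks removed by the pruning in [1].

### C. A consequence for iterative training

On a bounded convex set, there are contractions that move every point by an arbitrarily small amount. The holes of $\overline{\mathcal X}$ prevent this.

**Corollary V.4.** For a tame activation there is an $\epsilon_0>0$ with the following property. If $F:\overline{\mathcal X}\to\overline{\mathcal X}$ is continuous and its iterates converge uniformly to a constant map, then $d(F(c),c)>\epsilon_0$ for some $c$. This applies in particular to every Banach contraction.

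*Proof.* Choose $0\ne\omega\in\check H^h(\overline{\mathcal X};\mathbb F_r)$. This class is pulled back along a map to a finite polyhedron. That map is uniformly continuous, and sufficiently close maps into a finite polyhedron are homotopic. Hence there is an $\epsilon_0>0$ such that any two self-maps of $\overline{\mathcal X}$ within uniform distance $\epsilon_0$ pull $\omega$ back to the same class.

If $F$ is within $\epsilon_0$ of the identity, then $(F^j)^*\omega=\omega$ for all $j$. For large $j$, the map $F^j$ is within $\epsilon_0$ of a constant. Since $h\ge1$, this gives $\omega=0$, a contradiction. ∎

## VI. Summary and discussions

Removing the tied networks deletes a null set of parameters, but it creates a large amount of topology. For a nondegenerate output layer, the projection to classifiers preserves this topology, and the result is one sphere for each derangement of the labels. When all layers vary, the completed space still has holes, and for the architectures of Theorem V.3 their top dimension measures the size of the network.

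The results for fully trained networks are less complete than Theorem IV.2. They do not determine the homotopy type, and Theorems V.2 and V.3 concern the completion rather than $\mathcal X$ itself. We do not know whether $h/m$ tends to 1 for large tanh networks, or whether every architecture has factorially many holes as $K$ grows. It would also be useful to replace (3) by a formula valid for piecewise linear features that violate (1).

## Appendix A. Proof of Property 1

The case $L=0$ follows from absolute continuity.

(a) A nonzero real analytic function has a null zero set. Thus (1) holds whenever $1$ and the $n$ coordinates of $\phi_\theta$ are linearly independent. Their Gram determinant in $L^2(\Omega,dx)$ is analytic in $\theta$, so it suffices to find one $\theta$, of any norm, at which they are independent.

Choose the first $L-1$ layers so that one neuron of layer $L-1$ is a nonconstant function $u$. For $L=1$, let $u$ be an input coordinate. The range of $u$ is a nontrivial interval $I$.

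The functions $t\mapsto\sigma(at+b)$ span an infinite-dimensional subspace of $C(I)$. Indeed, a finite-dimensional span would be closed. It would then contain the derivatives $t^j\sigma^{(j)}(b)$ with respect to $a$ at $a=0$, and hence every monomial. We can therefore choose $n$ features $\sigma(a_iu+b_i)$ that are independent together with $1$.

(b) At each input, $\phi_\theta$ agrees with one of finitely many affine maps. Their linear parts are $D_LW_L\cdots D_1W_1$, where $W_l$ is the $l$th weight matrix and $D_l$ is diagonal with entries in $\{\alpha,1\}$. Each product has rank $n$ when all the $W_l$ are rectangular identity matrices, and hence for almost every $\theta$. The preimage of a hyperplane under a surjective affine map is null, which gives (1). ∎

## Appendix B. Proof of Property 2

Since $\phi$ is bounded, a label can be switched off by giving it a sufficiently negative bias. In a tie-free network, switching off the labels of mass zero does not change the classifier.

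Fix a nonempty $J\subset[K]$ and distinct slopes $y_k$, $k\in J$. For $b\in\mathbb R^J$, let $c_b$ be the classifier with scores $\langle y_k,\phi\rangle+b_k$ for $k\in J$ and all other labels switched off. By (1), these scores are tie-free.

*A comparison inequality.* We claim that
$$d(c_b,c_{b'})\le K\,\|p(c_b)-p(c_{b'})\|_1. \tag{5}$$
Put $\beta=b'-b$. If $i$ wins at $x$ under $b$ and $j\ne i$ wins there under $b'$, then $\beta_j>\beta_i$. For $J_j=\{k\in J:\beta_k\ge\beta_j\}$, it follows that, up to null sets,
$$\{c_b\in J_j\}\subset\{c_{b'}\in J_j\},\qquad \{c_b\ne c_{b'}\}\subset\bigcup_{j\in J}\big(\{c_{b'}\in J_j\}\setminus\{c_b\in J_j\}\big).$$
The $j$th set in the union has measure $\sum_{k\in J_j}(p_k(c_{b'})-p_k(c_b))$. This proves (5).

*Existence and uniqueness.* Given $(p,y)\in Y_K$, let $J$ be the support of $p$, and set
$$\Phi(b)=\int\max_{k\in J}\big(\langle y_k,\phi\rangle+b_k\big)\,d\mu-\sum_{k\in J}p_kb_k .$$
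Adding a constant to all the $b_k$ leaves $\Phi$ unchanged, and
$$\Phi(b)\ge\Big(\min_{k\in J}p_k\Big)\Big(\max_k b_k-\min_k b_k\Big)-C$$
for a constant $C$. Hence $\Phi$ attains its minimum. Because ties are null, $\Phi$ is differentiable, with $\partial_k\Phi=p_k(c_b)-p_k$. At a minimum, $c_b$ has masses $p$, so $G$ is surjective. By (5), all biases with these masses give the same classifier, which we define to be $T(p,y)$.

*Continuity.* Let $(p^t,y^t)\to(p,y)$ be a convergent sequence, and let $b\in\mathbb R^J$ realize $T(p,y)$. For large $t$, the support $J^t$ of $p^t$ contains $J$. Let $c^t$ have scores $\langle y^t_k,\phi\rangle+b_k$ for $k\in J$, with the other labels switched off. Dominated convergence gives $c^t\to T(p,y)$.

We may realize $c^t$ with all the slopes $y_k^t$, $k\in J^t$, by using very negative biases on $J^t\setminus J$. Then (5) yields
$$d\big(c^t,T(p^t,y^t)\big)\le K\|p(c^t)-p^t\|_1\longrightarrow0 .$$
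Thus $T(p^t,y^t)\to T(p,y)$. ∎

## Appendix C. Proof of Theorem IV.1

We first average parameters with a partition of unity, as is usual for approximate selections [16]. We then remove the ties that averaging may create.

*Step 1: averaging.* For any $v\in\mathbb R^{K(n+1)}$ and any classifier $c$, put
$$e(v,c)=\mu\{x: c(x)\text{ does not win at }x\text{ under }v\}.$$
For tie-free $v$, this equals $d(\Pi v,c)$. A label that wins at $x$ under several parameter vectors also wins under their convex combinations. By Carathéodory's theorem, a convex combination needs at most $Q=K(n+1)+1$ of the given vectors. Consequently, for every $\delta>0$,
$$v\in\operatorname{conv}\{v':e(v',c)<\delta/Q\}\quad\Longrightarrow\quad e(v,c)<\delta. \tag{6}$$

From now on, put $\delta=\epsilon/(4K)$. The open sets
$$\{(c,\epsilon):d(\Pi v,c)<\delta/Q\},\qquad v\in\mathcal V_\theta,$$
cover the metric space $\overline{\mathcal X}_\theta\times(0,1]$. Choose a subordinate locally finite partition of unity $(\psi_v)$, and define
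$$u(c,\epsilon)=\sum_v\psi_v(c,\epsilon)\,v .$$
This map is continuous, and (6) gives $e(u(c,\epsilon),c)<\delta$.

*Step 2: removing ties.* Fix a continuous function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Whenever $e(v,c)<\delta$, define $\Lambda(v,c,\epsilon)$ by keeping the slopes of $v$ and replacing $b_k$ with
$$b_k-\chi\big(p_k(c)/\delta\big)\Big(1+\max_{x,i,j}|s_i(x)-s_j(x)|\Big),$$
where the $s_i$ are the scores of $v$. The map $\Lambda$ is continuous.

We check that its values are tie-free. Some label has mass at least $1/K\ge2\delta$ and is not lowered. Every label of mass at most $\delta$ ends up strictly below that label on all of $\Omega$. Every label of mass greater than $\delta$ wins somewhere under $v$, because $e(v,c)<\delta$. These remaining labels therefore have pairwise distinct slopes, and (1) excludes ties of positive probability among them.

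If $c(x)$ wins under $v$ and has mass at least $2\delta$, it still wins after the change. Hence
$$d\big(\Pi\Lambda(v,c,\epsilon),c\big)\le\delta+2K\delta\le\epsilon .$$
The map $\Psi(c,\epsilon)=\Lambda(u(c,\epsilon),c,\epsilon)$ therefore satisfies (2).

*Step 3: the inclusion and the map $T$.* Write $\Psi_1=\Psi(\cdot,1)$. By (2), the formulas
$$H(c,0)=c,\qquad H(c,\epsilon)=\Pi\Psi(c,\epsilon)\quad(\epsilon>0)$$
define a homotopy on $\overline{\mathcal X}_\theta$. It preserves $\mathcal X_\theta$ and ends in $\mathcal X_\theta$. Thus the inclusion is a homotopy equivalence, and $\Pi\Psi_1\simeq\mathrm{id}$ on $\mathcal X_\theta$.

Since $TG=\Pi$, the map $G\Psi_1$ is a right homotopy inverse of $T$. Property 3 supplies a left homotopy inverse. Hence $T$ is a homotopy equivalence.

*Step 4: the map $\Pi$.* It remains to show that $\Psi_1\Pi\simeq\mathrm{id}$ on $\mathcal V_\theta$. Let $v\in\mathcal V_\theta$ and $c=\Pi v$, so that $e(v,c)=0$.

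First move linearly from $v$ to $\Lambda(v,c,1)$. Labels of mass zero are lowered at least as much as any other label, so they stay strictly below $c(x)$ at almost every $x$. Labels of positive mass have distinct slopes. This path therefore stays in $\mathcal V_\theta$.

Next put $v_t=(1-t)v+t\,u(c,1)$. By (6), $e(v_t,c)<1/(4K)$. Hence $\Lambda(v_t,c,1)$ is a path in $\mathcal V_\theta$ from $\Lambda(v,c,1)$ to $\Psi_1(c)$. Both paths depend continuously on $v$. ∎

## Appendix D. Proof of Theorem IV.2

By Theorem IV.1, it suffices to treat $Y_K$. Note that $Y_1=\mathbb R^n$, and put $Y_0=\emptyset$.

For $A\subset B$, let $C(B,A)$ be the mapping cone of the inclusion, based at the cone point. In particular, $C(B,\emptyset)$ is $B$ with a disjoint base point. A metric space covered by two open sets is homotopy equivalent to the associated double mapping cylinder [17, Sec. 4.2]. This gives the following standard rules for open subsets $A,A'$ of a metric space $B$.

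- **(C1)** If $A\cup A'=B$, then $C(A',A\cap A')\simeq C(B,A)$.
- **(C2)** If $A\cup A'=B$, then $C(B,A\cap A')\simeq C(B,A)\vee C(B,A')$.
- **(C3)** $C\big(B\times\mathbb R^n,\ (A\times\mathbb R^n)\cup(B\times(\mathbb R^n\setminus\{0\}))\big)\simeq\mathbb S^n\wedge C(B,A)$.

Rule (C1) is excision, and (C3) is the product rule for pairs. For (C2), collapse the middle of the double mapping cylinder and apply (C1) to each half.

*Step 1: removing the last label.* Let $K\ge2$, and cover $Y_K$ by the open sets $U=\{p_K>0\}$ and $V=\{p_K<1\}$. The set $U$ is contractible: transfer all the mass to label $K$, and then move $y_K$ to the origin. Hence
$$Y_K\simeq C(Y_K,U)\simeq C(V,U\cap V).$$
The set $V$ deformation retracts onto $Y_{K-1}$. Put $B=Y_{K-1}\times\mathbb R^n$. Then $U\cap V$ is homeomorphic to $(0,1)\times E_0$, where
$$E_0=\{((p,y),z)\in B:\ z\ne y_j\text{ whenever }p_j>0\}.$$
Under these equivalences, the inclusion $U\cap V\to V$ becomes the projection $E_0\to Y_{K-1}$. Therefore $Y_K\simeq C(B,E_0)$.

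*Step 2: discarding small masses.* For $j\in[K-1]$, put
$$Z_j=\{((p,y),z)\in B:\ p_j\ge1/K,\ z=y_j\},\qquad E=B\setminus\bigcup_jZ_j .$$
The sets $Z_j$ are closed. They are pairwise disjoint because the points of a configuration are distinct.

Let $\hat p$ be the probability vector proportional to $(\max(p_j-1/K,\,0))_j$. It is defined because some $p_j\ge1/(K-1)$. The homotopy $p\mapsto(1-t)p+t\hat p$ never enlarges the support, and never increases a coordinate that is below $1/K$. It thus preserves both $E_0$ and $E$, and at time $1$ it maps $E$ into $E_0$. So $E_0\hookrightarrow E$ is a homotopy equivalence. Repeated use of (C2) gives
$$Y_K\simeq C(B,E)\simeq\bigvee_{j=1}^{K-1}C(B,B\setminus Z_j). \tag{7}$$
The same homotopy shows that, inside $Y_{K-1}$, the inclusion of $\{p_j=0\}\cong Y_{K-2}$ into $A_j=\{p_j<1/K\}$ is a homotopy equivalence.

*Step 3: identifying the summands.* By (C1), the $j$th summand in (7) can be computed in the open neighborhood $\{p_j>0\}$ of $Z_j$. On this neighborhood, the homeomorphism $z\mapsto z-y_j$ carries $Z_j$ onto $\{p_j\ge1/K\}\times\{0\}$. Applying (C1) again, and then (C3), we obtain
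$$C(B,B\setminus Z_j)\simeq\mathbb S^n\wedge C(Y_{K-1},A_j)\simeq\mathbb S^n\wedge C(Y_{K-1},Y_{K-2}).$$
For $K=2$, this gives $Y_2\simeq\mathbb S^n$.

For $K\ge3$, the inclusion $Y_{K-2}\to Y_{K-1}$ is null-homotopic. Indeed, the injections $y\mapsto y/(1+t\|y\|_2)$, $0\le t\le1$, move all the points into the open unit ball. We can then place the missing label at a fixed point outside this ball and transfer all the mass to it. Its mapping cone is therefore equivalent to $Y_{K-1}\vee(\mathbb S^1\wedge Y_{K-2})$, and
$$Y_K\simeq\bigvee_{j=1}^{K-1}\Big[(\mathbb S^n\wedge Y_{K-1})\vee(\mathbb S^{n+1}\wedge Y_{K-2})\Big]. \tag{8}$$
By induction, $Y_{K-1}$ and $Y_{K-2}$ may be replaced here by connected CW complexes, so the choice of base points does not matter.

*Step 4: counting.* Let $\pi\in\mathcal D_K$. There are $K-1$ choices for $j=\pi(K)$, and two cases for each.

- If the cycle of $K$ has length at least three, deleting $K$ gives a derangement of $K-1$ letters with the same number of cycles. This lowers $\nu$ by $n$.
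- Otherwise, deleting the cycle $(j\ K)$ gives a derangement of $K-2$ letters with one cycle fewer. This lowers $\nu$ by $n+1$.

For fixed $j$, both operations are bijections. Hence the wedges in (3) satisfy (8). They agree with $Y_K$ for $K=1$, where the wedge is a point, and for $K=2$. Induction completes the proof. ∎

## Appendix E. Proof of Theorem V.2

*Compactness and the upper bound.* Since $\Omega\times\mathcal W$ is compact, the networks evaluate $\sigma$ only on a compact interval. The sets
$$\{(x,k):k\text{ wins at }x\text{ under }w\},\qquad w\in\mathcal W,$$
therefore form a definable family with $m$ real parameters. In an o-minimal structure, such a family has $O(t^m)$ different intersections with any set of $t$ points [18, Thm. 1.1]. Hence there are at most $Ct^m$ patterns of winning labels on $t$ inputs.

We now use Dudley's packing argument [19]. Suppose that $P\ge3$ members of $\mathcal X$ are pairwise at distance at least $\epsilon$, where $0<\epsilon\le1$. Draw $t=\lceil2\epsilon^{-1}\log P\rceil$ independent inputs. They distinguish all the pairs with positive probability, since $\binom P2e^{-\epsilon t}<1$. Thus
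$$P\le C(3\epsilon^{-1}\log P)^m,$$
and so $P=O(\epsilon^{-m'})$ for every $m'>m$.

It follows that $\overline{\mathcal X}$ is compact and has Hausdorff dimension at most $m$. Covering dimension is at most Hausdorff dimension, and Čech cohomology vanishes above the covering dimension [20]. Hence $h\le m$.

*A criterion for lower bounds.* The following is a standard consequence of Smith theory [21, Ch. III]. We include the argument.

**Lemma E.1.** Let $\Gamma=\mathbb Z/r$ act freely on a compact metric space $Z$ of finite covering dimension. Suppose that a $(q-1)$-connected $\Gamma$-space maps equivariantly to $Z$, where $q\ge1$. Then $\check H^i(Z;\mathbb F_r)\ne0$ for some $i\ge q$.

*Proof.* Let $E$ be the join of $q+1$ copies of $\Gamma$. It is a free $\Gamma$-complex of dimension $q$, and it is $(q-1)$-connected. Extension over its cells gives an equivariant map from $E$ to any $(q-1)$-connected $\Gamma$-space, and hence to $Z$.

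The classifying map $E/\Gamma\to B\Gamma$ is $q$-connected, so it induces an injection on $H^q(B\Gamma;\mathbb F_r)\ne0$. It factors up to homotopy through $Z/\Gamma$. Thus $\check H^q(Z/\Gamma;\mathbb F_r)\ne0$.

Let $A=\mathbb F_r[\Gamma]$, and let $I$ be its augmentation ideal. There are exact sequences
$$0\to I\to A\to\mathbb F_r\to0,\qquad 0\to\mathbb F_r\to A\xrightarrow{1-g}I\to0,$$
where $g$ generates $\Gamma$. Regard these as sequences of locally constant sheaves on $Z/\Gamma$. We have $H^i(Z/\Gamma;A)=\check H^i(Z;\mathbb F_r)$. If this group vanished for all $i\ge q$, the connecting maps
$$H^i(Z/\Gamma;\mathbb F_r)\to H^{i+1}(Z/\Gamma;I)\to H^{i+2}(Z/\Gamma;\mathbb F_r)$$
would be injective for all $i\ge q$. Then $Z/\Gamma$ would have cohomology in arbitrarily high degrees. This is impossible, because it is a compact metrizable space locally homeomorphic to $Z$. ∎

*The lower bounds.* Let $\Gamma$ act on the labels by $k\mapsto k+K/r$ modulo $K$. Permuting the output neurons shows that $\overline{\mathcal X}$ is invariant. Each nonidentity element changes every label, so the action on $\overline{\mathcal X}$ is free.

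If $\theta$ is nondegenerate, then $\mathcal X_\theta$ is an invariant subspace, and it is $(q_0-1)$-connected by Theorem IV.2. Lemma E.1 gives $h\ge q_0$.

In any architecture, a chain of single neurons with small positive weights computes a strictly increasing function of $x_1$. For $L=0$, use $x_1$ itself. This one feature satisfies (1). By Theorem IV.2 with $n=1$, the classifiers that use only this feature form an invariant $(K-2)$-connected subspace. Hence $h\ge K-1$. ∎

## Appendix F. Proof of Theorem V.3

The upper bounds are contained in Theorem V.2. For the lower bounds, we construct highly connected equivariant families and apply Lemma E.1.

*Part (a).* Let $g_\xi$, $\xi\in\mathbb R^\rho$, be the tanh network with hidden widths $\lfloor n_l/3\rfloor$ and one affine output. We have $\lfloor n_l/3\rfloor\ge n_l/5$ and $\lfloor n_l/3\rfloor+1\ge(n_l+1)/3$. Since the output layer of $g_\xi$ has at least two parameters,
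$$\rho-2\ge\frac{m-K(n+1)}{15}. \tag{9}$$

Fefferman's uniqueness theorem [22] provides a nonempty open set $O\subset\mathbb R^\rho$ with the following property. Two vectors in $O$ that define the same function on $\mathbb R^{n_0}$ differ only by permutations and sign changes of hidden neurons. By analyticity, the map $\xi\mapsto g_\xi|_\Omega$ is therefore finite-to-one on $O$.

Consider the Gram matrix in $L^2(\Omega,dx)$ of the $\rho$ partial derivatives of $g_\xi$ with respect to $\xi$. Its rank is constant near a point of $O$ where the rank is maximal. If that rank were less than $\rho$, its kernel would locally contain a smooth nonvanishing vector field. The function $g_\xi$ would be constant along the integral curves, contradicting finiteness.

The Gram determinant is thus a nonzero analytic function of $\xi$. Fix $\xi$ with $\|\xi\|_2<M/4$ at which it does not vanish. The derivative $D:\mathbb R^\rho\to C(\Omega)$ of $g_\xi$ at this point is injective, and its values are analytic functions.

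Put $\gamma_k=2\pi k/K$. For an orthonormal pair $(u,u')$ in $\mathbb R^\rho$, consider the scores
$$t_k=D(u\cos\gamma_k+u'\sin\gamma_k),\qquad k\in[K].$$
They are pairwise distinct analytic functions. Hence they are tie-free and define a classifier $c_{u,u'}$, which depends continuously on $(u,u')$. Rotating the pair by $2\pi/K$ shifts the labels cyclically.

To see that $c_{u,u'}\in\overline{\mathcal X}$, we linearize a difference of identical networks, as in lazy training [23]. Place three parallel copies of the hidden layers of $g$ in the given architecture, with parameters $\xi+\epsilon u$, $\xi+\epsilon u'$ and $\xi$. Set all the unused parameters to zero, and take the scores
$$\eta\big[(g_{\xi+\epsilon u}-g_\xi)\cos\gamma_k+(g_{\xi+\epsilon u'}-g_\xi)\sin\gamma_k\big].$$
For small $\eta,\epsilon>0$, this network lies in $\mathcal W$. After division by $\eta\epsilon$, its scores converge uniformly to the $t_k$ as $\epsilon\to0$. They are therefore pairwise distinct analytic functions for small $\epsilon$. So the network is tie-free, and its classifier converges to $c_{u,u'}$.

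The Stiefel manifold of orthonormal pairs in $\mathbb R^\rho$ is $(\rho-3)$-connected. Lemma E.1 gives $h\ge\rho-2$. Property 1, Theorem V.2 and (4) also give $K(n+1)\le2(h+1)$. Together with (9), these yield $m\le15h+2(h+1)$, which proves (a).

*Part (b).* Put $N'=\lfloor N/2\rfloor\ge8$ and
$$P=\lfloor L/2\rfloor\,(N'-2)\,\lfloor(N'-2)/6\rfloor .$$
By [24, Thm. 3.1], every continuous piecewise linear function $g$ on an interval with at most $P$ breakpoints is computed by a ReLU network with $2\lfloor L/2\rfloor$ hidden layers of width $N'$. If $L$ is odd, one more layer can pass on the positive and negative parts of $g$. The identity
$$\max(t,0)=\frac{\sigma(t)+\alpha\sigma(-t)}{1-\alpha^2}$$
shows that our architecture computes $g(x_1)$, and hence the scores $k\,g(x_1)-k^2/2$. The winning label is the element of $[K]$ nearest to $g(x_1)$.

Multiplying all the weights by $\eta>0$ and the biases of layer $l$ by $\eta^l$ multiplies these scores by $\eta^{L+1}$. The parameters can therefore be taken in $\mathcal W$.

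Let $q=\lfloor P/2\rfloor$. Take a $[K]$-valued step function of $x_1$ with at most $q$ jumps, and replace each jump by a steep linear ramp. The resulting networks are tie-free, and their classifiers converge to the step function. Thus $\overline{\mathcal X}$ contains all such step functions.

As in necklace splitting [25], the join of $q+1$ copies of $[K]$ parametrizes these functions. Its point $\sum_i\tau_ik_i$ assigns the labels $k_i$ to consecutive intervals of relative lengths $\tau_i$. This map is continuous and equivariant, and the join is $(q-1)$-connected. Lemma E.1 gives $h\ge q$.

Finally, $q$ is at least an absolute positive multiple of $N^2L$, while $m\le N(N+1)(L+1)$. This proves (b). ∎
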